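# Coding Within Subfiles for Caching Correlated Contents over a Gaussian Broadcast Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delivery of $N$ correlated files to $K$ cache-aided users over a Gaussian broadcast channel (BC) is studied. The files consist of subfiles, and a subfile shared by $\ell$ files has commonness level $\ell$. A scheme is proposed, for arbitrary channel gains, in which the caches hold linear functions of individual subfiles. Suppose that $N=K$, the gains are equal, the demands are distinct, and there is a single level $2\le\ell\le K-1$. When a fraction $\mu$ of the library is cached, the scheme has multicast gain $\ell+\mu(K-\ell+1)$ whenever this number is an integer. A new lower bound shows that it is then optimal, at every cache size, among linear placements that code the subfiles separately. For equal gains, a single level and unrestricted codes, we determine the exact cache capacity from which all users can be served with the power needed by one. Finally, for equal gains and certain libraries with several levels, the scheme needs less peak power, over all demands, than every uncoded placement. For one family of libraries it is optimal among all codes.

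## I. Introduction

A server can reach several users with one transmission for two different reasons. Their caches may let them cancel each other's requests, as in coded caching [3], [4]. Their requests may also overlap, if the files are correlated. Yang, Hassanzadeh, Gündüz and Erkip [1] studied both effects over the Gaussian BC of [8], using the subfile model of [5]. They bounded the required transmit power from below and above under uncoded cache placement.

For an error-free link and a single commonness level, Wan, Tuninetti, Ji and Caire [7] derived a lower bound for uncoded placement. They met it by interference alignment when the demands are distinct. Coded placement is used for correlated files in [6], mainly for two files or two users, and in [2], for small caches. In both works the caches combine different subfiles.

In the lower bound of [1], the subfiles of level $\ell$ contribute to the rates of at most $N-\ell+1$ users. The reason is that, under distinct demands, at most $N-\ell$ users do not want a given subfile. Nevertheless, the schemes in [1], [7] divide every subfile among all $K$ users. This suggests a question. *Can a subfile be placed as if there were only $N-\ell+1$ users, although the relevant users are unknown until delivery? If so, how do the two multicast gains combine?*

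In this paper we show that it can, by coding within each subfile. If $K\le N$ and the demands are distinct, the number of users in the rate formula of [7] may be replaced by $\min\{K,N-\ell+1\}$. Each repeated request that must be tolerated adds at most one to this number (Theorem 3). For $N=K$, equal gains, distinct demands and a single level, the two gains add, and no linear placement that codes subfiles separately does better (Theorem 1). For equal gains and a single level, the same number gives the exact cache capacity at which the single-user power suffices, among all codes (Theorem 2). For equal gains and suitable libraries, the improvement extends to the peak power of [1] (Theorem 4).

Placements in which any $m$ users look like an $m$-user system of [3] are known from caching with offline users. They were built from MDS codes in special cases [9], and from Reed–Muller codes in general [10]. We use the version based on alternating forms, familiar from regenerating codes [11], [12]. What is new here is its use with all users active, where the relevant $m$ users change from one subfile to the next, together with the delivery scheme and the lower bounds. The delivery uses Cartan's formula and the dual basis behind Chung–Yao interpolation [17]. The proof of Theorem 1 uses the standard device of uncrossing subspaces. Additive gains also arise as one-shot bounds in cascaded distributed computing [15]. For independent files, it is already known that restricting the demand type can help coded placement [13], [14].

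*Notations:* $[i:j]=\{i,\dots,j\}$ and $[j]=[1:j]$. We set $\binom{j}{i}=0$ unless $0\le i\le j$. Logarithms are to base 2, and the rounding of lengths to integers is ignored.

## II. System Model

Let $N,K\ge2$. The library $\mathbf W$ consists of independent, uniformly distributed subfiles $\overline W_{\mathcal S}$, $\emptyset\ne\mathcal S\subseteq[N]$. File $i$ is $W_i=\{\overline W_{\mathcal S}:i\in\mathcal S\}$. Sublibrary $L_\ell$ contains the subfiles with $|\mathcal S|=\ell$, each of $nR_\ell$ bits, and is called *present* if $R_\ell>0$. The rates of a sublibrary and of a file are

$$F_\ell=\binom N\ell R_\ell,\qquad R=\sum_{\ell}\frac{\ell}{N}F_\ell .$$

In the placement phase, user $k$ stores a function $Z_k$ of $\mathbf W$ of at most $nM$ bits. In the delivery phase, the demand vector $\mathbf d\in[N]^K$ is revealed to all, and the server sends $X^n$ with average power at most $P$. User $k$ receives $h_kX^n$ plus white Gaussian noise of unit variance, and decodes $W_{d_k}$ with the help of $Z_k$. The gains are known and satisfy $0<h_1^2\le\dots\le h_K^2$.

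For $s\in[\min\{N,K\}]$, let $\mathcal D_s$ be the set of demand vectors with at least $s$ distinct entries.

**Definition 1.** $P_s^*(M)$ is the infimum of the powers for which some sequence of codes has vanishing error probability for all users and all $\mathbf d\in\mathcal D_s$. We write $P^{\rm u}_s(M)$ when the caches must be uncoded. We write $P^{\rm lin}_s(M)$ when they must be *subfile-wise linear*: the subfiles are uniform vectors over a finite field, and each cached symbol is a linear function of one subfile. The delivery and the decoders are always unrestricted.

Thus $P_1^*$ is the peak power, and $P_K^*$ is the power for distinct demands. Put

$$\Pi(\rho)=\frac{2^{2\rho}-1}{h_1^2},\qquad m_\ell=\min\{K,\;K-s+N-\ell+1\}.\tag{1}$$

Let $\psi_{m,k}$ be the piecewise linear function on $[0,1]$ with corner points

$$\psi_{m,k}(t/m)=\binom{m-k}{t}\Big/\binom mt,\qquad t\in[0:m].$$

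For $k\le m$, this value equals $\binom{m-t}{k}/\binom mk$, the probability that a random $t$-subset of $[m]$ avoids $[k]$. Hence $\psi_{m,k}$ is convex and nonincreasing.

A *cache allocation* is a vector $\boldsymbol\mu\in[0,1]^N$ with $\sum_\ell\mu_\ell F_\ell\le M$. Define

$$\rho^{(s)}_k(\boldsymbol\mu)=\sum_{\ell=1}^N\binom{N-k}{\ell-1}R_\ell\,\psi_{m_\ell,k}(\mu_\ell),\qquad k\in[K].\tag{2}$$

For $s=1$, every $m_\ell$ equals $K$. Two known results will be used.

**Proposition 1** ([16]). *Consider messages of rates $\rho_1,\dots,\rho_K$. Superposition coding lets every user $k$ decode messages $1,\dots,k$ at any power exceeding*

$$\sum_{k=1}^K\frac{2^{2\rho_k}-1}{h_k^2}\prod_{j<k}2^{2\rho_j}.\tag{3}$$

*For equal gains, (3) equals $\Pi(\sum_k\rho_k)$.*

**Proposition 2.** *For equal gains and every $s$,*

$$P_s^{\rm u}(M)\ge\Pi(\rho^{\rm u}(M)),\qquad \rho^{\rm u}(M)=\min_{\boldsymbol\mu}\sum_k\rho^{(1)}_k(\boldsymbol\mu).$$

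This is the bound of [7, Theorem 1], written for several sublibraries. Its short proof is recalled in Appendix C.

## III. Main Results

### A. Lower Bounds

**Theorem 1.** *Let $N=K$, let the gains be equal, and let only $L_\ell$ be present, with $2\le\ell\le K-1$. Put $m=K-\ell+1$. For $0\le M\le F_\ell$,*

$$P^{\rm lin}_K(M)\ge\Pi(\rho^*(M)),$$

*where $\rho^*$ is the piecewise linear function with corner points*

$$(M,\rho^*)=\left(\frac tm F_\ell,\;\frac{KR\,(1-t/m)}{\ell+t}\right),\qquad t\in[0:m].\tag{4}$$

The next bound holds for all codes, including nonlinear placements that mix subfiles.

**Theorem 2.** *Let only $L_\ell$ be present, with $\ell\le N-1$, and let $\mu=M/F_\ell\le1$. For all $N$, $K$, $s$ and all gains,*

$$P_s^*(M)\ge\Pi(R(1-\mu)).\tag{5}$$

*If the gains are equal and $\mu<1-1/m_\ell$, the inequality is strict.*

The right side of (5) is the power that the weakest user would need on its own. The two theorems are proved in Appendices A and B.

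### B. Upper Bound

**Theorem 3.** *For every library, all gains, every $s$ and every cache allocation $\boldsymbol\mu$, the power $P_s^{\rm lin}(M)$ is at most (3) evaluated at $\rho_k=\rho^{(s)}_k(\boldsymbol\mu)$.*

The proof is the scheme of Section IV. It meets both lower bounds.

**Corollary 1.**

*(a) Under the assumptions of Theorem 1, $P_K^{\rm lin}(M)=\Pi(\rho^*(M))$.*

*(b) Under the assumptions of Theorem 2, equality holds in (5) for all gains if $\mu\ge1-1/m_\ell$. For equal gains this condition is also necessary.*

*Proof.* (a) Here $m_\ell=m$, and

$$\sum_{k}\binom{K-k}{\ell-1}\binom{m-k}{t}=\binom{\ell+t-1}{t}\binom K{\ell+t}=\frac{\ell}{\ell+t}\binom K\ell\binom{m-1}{t}.$$

Multiplying by $R_\ell/\binom mt$ and using $\ell F_\ell=KR$ gives (4).

(b) For $\mu\ge1-1/m_\ell$, formula (2) gives $\rho_1=R(1-\mu)$ and $\rho_k=0$ for $k\ge2$. Necessity is Theorem 2. ∎

In (4), the users together lack a rate of $KR(1-\mu)$, where $\mu=t/m$. This is divided by the multicast gain

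$$\ell+t=\ell+\mu(K-\ell+1).$$

Thus the commonness level adds to the caching gain of a system with $K-\ell+1$ users.

**Corollary 2.** *Let the gains be equal, and let only $L_\ell$ be present, with $\ell\le N-1$. Put $\mu=M/F_\ell$ and suppose that $1<K\mu<K-1$. Then $P^{\rm lin}_s(M)<P_s^{\rm u}(M)$ if $m_\ell\le K-2$. The same holds if $m_\ell=K-1$ and $K\mu$ is not an integer.*

The proof is in Appendix C.

### C. Peak Power

By (1), the improvement disappears for $s=1$. With several sublibraries, however, repeated requests save rate on the less common subfiles. This saving can pay for coding within the more common ones.

**Theorem 4.** *Let the gains be equal.*

*(a) Let $\boldsymbol\mu$ attain $\rho^{\rm u}(M)$, and let $s$ be the largest $k$ with $\rho_k^{(1)}(\boldsymbol\mu)>0$. Suppose that some present $L_\ell$ has $N-s+3\le\ell\le N-1$ and $1<K\mu_\ell<K-1$. Then $P_1^{\rm lin}(M)<P_1^{\rm u}(M)$.*

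*(b) Let only $L_1$ and $L_\ell$ be present, with $\max\{K^2,N-K+2\}\le\ell\le N-1$. Let $M=\mu F_\ell$, and suppose that*

$$1-\frac1{N-\ell+1}\le\mu<1-\frac1K,\qquad \delta\triangleq\frac\ell NF_\ell(1-\mu)\le R_1 .$$

*Then*

$$P_1^*(M)=P_1^{\rm lin}(M)=\Pi(KR_1+\delta)<P_1^{\rm u}(M).$$

The proof is in Appendix D.

## IV. Superposition Coding with Coded Subfiles

### A. Motivating Example

Let $N=K=3$, let only $L_2$ be present, and let $M=\frac32R_2$.

∘ **Placement Phase:** Each subfile is split into halves $x_{\mathcal S}$ and $y_{\mathcal S}$. For every $\mathcal S$, users 1, 2 and 3 store $x_{\mathcal S}$, $y_{\mathcal S}$ and $x_{\mathcal S}\oplus y_{\mathcal S}$, respectively. Any two of these determine the subfile.

∘ **Delivery Phase:** Let $\mathbf d=(1,2,3)$. Each subfile is unwanted by exactly one user. The server selects the packet that this user holds:

$$A=x_{\{2,3\}},\qquad B=y_{\{1,3\}},\qquad C=x_{\{1,2\}}\oplus y_{\{1,2\}}.$$

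It sends $A\oplus B$ and $A\oplus C$. Each user knows one of $A,B,C$ and recovers the other two, which complete its two subfiles. The other distinct demands are handled in the same way.

The rate is $R_2$, exactly what one user lacks. For equal gains, every uncoded placement needs a rate of at least $\frac76R_2$, by Proposition 2.

### B. Proposed Scheme

The sublibraries are treated separately. Fix $\ell$, and write $m=m_\ell$ and $v=N-\ell+1$. By memory sharing, it suffices to treat $\mu_\ell=t/m$ with $t\in[0:m]$. We work over a prime field $\mathbb F_q$, where $q>N$ is large enough in terms of $N$ and $K$. We describe one block of symbols, and the construction is repeated over all blocks.

**1) Placement Phase.** Choose $\mathbf a_1,\dots,\mathbf a_K\in\mathbb F_q^m$, any $m$ of them linearly independent. View $\binom mt$ symbols of $\overline W_{\mathcal S}$ as an alternating $t$-linear form $\omega_{\mathcal S}$ on $\mathbb F_q^m$. For every $\mathcal S$, user $k$ stores

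$$\omega_{\mathcal S}(\mathbf a_k,\cdot,\dots,\cdot),$$

and nothing if $t=0$. This takes $\binom{m-1}{t-1}$ symbols, a fraction $t/m$ of the subfile. For $m=K$ it is the placement of [3].

**2) Delivery Phase.** The server first assigns a direction to each file, so as to match the users' vectors.

**Lemma 1.** *For every $\mathbf d\in\mathcal D_s$, there are vectors $\mathbf b_1,\dots,\mathbf b_N\in\mathbb F_q^v$, any $v$ of them independent, and a linear map $\phi:\mathbb F_q^m\to\mathbb F_q^v$, such that $\phi(\mathbf a_k)$ is a nonzero multiple of $\mathbf b_{d_k}$ for all $k$.*

*Proof.* If $m=K$, the $\mathbf a_k$ form a basis, and $\phi$ can be prescribed freely on it.

Otherwise $m=K-s+v$ and $s>v$. Choose one leader for each requested file. There are at most $K-s$ other users. For each such user $k$, whose leader is $k^*$, form the vector $\mathbf a_k-\lambda\mathbf a_{k^*}$.

At $\lambda=0$, these vectors together with those of any $v$ leaders are independent, since there are at most $m$ of them. By taking determinants, the same holds for all but a bounded number of $\lambda$. Fix such a $\lambda\ne0$, and take the quotient of $\mathbb F_q^m$ by the vectors $\mathbf a_k-\lambda\mathbf a_{k^*}$.

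Any $v$ leaders remain independent in the quotient. For large $q$, some linear map from the quotient to $\mathbb F_q^v$ preserves this property. Let $\phi$ be the composition, and set $\mathbf b_{d_k}=\phi(\mathbf a_k)$ for the leaders. Choose the remaining $\mathbf b_i$ one at a time, outside the hyperplanes spanned by earlier ones. ∎

For $|\mathcal S|=\ell$, let $u_{\mathcal S}$ be a nonzero linear form on $\mathbb F_q^v$ that vanishes at the $v-1$ vectors $\mathbf b_i$, $i\notin\mathcal S$. Then $u_{\mathcal S}(\mathbf b_i)\ne0$ for $i\in\mathcal S$. Combine the sublibrary into one form,

$$\omega=\sum_{|\mathcal S|=\ell}u_{\mathcal S}(\mathbf x)^\ell\,\omega_{\mathcal S}.$$

Its values are homogeneous polynomials of degree $\ell$ in $\mathbf x=(x_1,\dots,x_v)$. Writing $\partial_{\mathbf b}$ for the derivative in direction $\mathbf b$, we have

$$\Big(\prod_{i\in\mathcal S}\partial_{\mathbf b_i}\Big)\omega=\ell!\,\Big(\prod_{i\in\mathcal S}u_{\mathcal S}(\mathbf b_i)\Big)\,\omega_{\mathcal S}.$$

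Hence $\partial_{\mathbf b_i}\omega$ determines every $\omega_{\mathcal S}$ with $i\in\mathcal S$.

The transmission is taken from the alternating $(t+1)$-form

$$\Omega(\mathbf y_0,\dots,\mathbf y_t)=\sum_{j=0}^t(-1)^j\,\partial_{\phi(\mathbf y_j)}\,\omega(\mathbf y_0,\dots,\widehat{\mathbf y}_j,\dots,\mathbf y_t),\tag{6}$$

where the hat marks an omitted argument. Put $\mathbf y_0=\mathbf a_k$. The first term is then a nonzero multiple of $\partial_{\mathbf b_{d_k}}\omega$. Every other term has $\mathbf a_k$ as an argument of $\omega$, so user $k$ can compute it from its cache. Therefore user $k$ needs only $\Omega(\mathbf a_k,\cdot,\dots,\cdot)$.

It remains to count symbols. The coefficients of $\Omega(\mathbf a_j,\cdot,\dots,\cdot)$, for $j\le k$, are linear functions of the sublibrary. Let $E_k$ be their span, and put

$$e_j=\binom{N-j}{\ell-1}\binom{m-j}{t}.$$

**Lemma 2.** *For every linear map $\phi$, we have $\dim E_k\le\sum_{j\le k}e_j$. If $\phi(\mathbf a_1),\dots,\phi(\mathbf a_c)$ is a basis of the image of $\phi$, then also $\dim E_K\le\sum_{j\le c}e_j$.*

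*Proof.* Assume first that the basis condition holds. Choose coordinates with $\partial_{\phi(\mathbf a_j)}=\partial/\partial x_j$ for $j\le c$. For a $(t+1)$-subset $\mathcal J$ of $[m]$, let $\Omega_{\mathcal J}$ be the value of $\Omega$ at $(\mathbf a_j)_{j\in\mathcal J}$.

For $j\le c$, let *group $j$* consist of the coefficients of

$$\Omega_{\mathcal J}\big|_{x_1=\dots=x_{j-1}=0},\qquad\min\mathcal J=j.$$

There are $\binom{m-j}t$ such sets, and $\binom{N-j}{\ell-1}$ monomials of degree $\ell-1$ in $v-j+1$ variables. So group $j$ has $e_j$ symbols.

We claim that groups $1,\dots,j$ linearly determine every $\Omega_{\mathcal J}$ with $\min\mathcal J\le j$. Derivatives commute, so applying the operation (6) to $\Omega$ gives zero. Let $\min\mathcal J=j$ and $i<j$. Evaluating this identity on $\{i\}\cup\mathcal J$ expresses $\partial\Omega_{\mathcal J}/\partial x_i$ through components whose index sets contain $i$. These are known by induction. Since $q>\ell$, the derivatives for $i<j$ and the restriction in group $j$ determine $\Omega_{\mathcal J}$. This proves the claim.

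Next, $\mathbb F_q^m$ is the direct sum of $\ker\phi$ and the span of $\mathbf a_1,\dots,\mathbf a_c$. By (6), $\Omega$ vanishes when all its arguments lie in $\ker\phi$. Hence groups $1,\dots,c$ determine all of $\Omega$. Both bounds follow under the basis condition.

This argument is also valid over the algebraic closure of $\mathbb F_q$. There the basis condition, with $c=\min\{m,v\}$, holds for a Zariski-dense set of maps $\phi$. Now $\dim E_k$ is the rank of a matrix whose entries are linear in $\phi$. All minors of order greater than $\sum_{j\le k}e_j$ therefore vanish identically. This gives the first bound for every $\phi$. ∎

Choose a basis of $E_K$ that lists a basis of $E_1$ first, then extends it to $E_2$, and so on. Cut the corresponding symbols into consecutive messages of lengths $e_1,\dots,e_K$, with the last ones shortened if necessary. By Lemma 2, the first $k$ messages contain a basis of $E_k$, so they suffice for user $k$.

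Message $k$ has rate at most $R_\ell e_k/\binom mt$. Joining the $k$-th messages of all sublibraries gives (2), and Proposition 1 completes the proof of Theorem 3. ∎

## V. Numerical Results

Take $N=K=5$ and $R=1$, as in [1], with equal gains, distinct demands and one sublibrary. The table compares the uncoded bound $\rho^{\rm u}$, which [7] attains, with (4). The last column is $\Pi(\rho^{\rm u})/\Pi(\rho^*)$ in decibels.

| $\ell$ | $M$ | $\rho^{\rm u}$ | $\rho^*$ | Power saving |
|---|---|---|---|---|
| 2 | 5/8 | 43/32 | 5/4 | 0.68 dB |
| 2 | 5/4 | 27/40 | 5/8 | 0.51 dB |
| 3 | 5/9 | 9/10 | 5/6 | 0.57 dB |
| 3 | 10/9 | 11/30 | 1/3 | 0.52 dB |
| 4 | 5/8 | 11/20 | 1/2 | 0.58 dB |

The savings are moderate at this file rate. If $R$ and $M$ are scaled up together, the savings in decibels grow asymptotically linearly.

For the peak power, take $N=K=5$, with $L_1$ and $L_4$ present and $M=R_1+2R_4$. In $\rho^{\rm u}$, the successive rate reductions per unit of cache are $3,1,\dots$ for $L_1$, and $1.2,1.1,1,\dots$ for $L_4$. So $\mu_1=1/5$, $\mu_4=2/5$ and $s=4$, and Theorem 4(a) applies for all $R_1,R_4>0$. Theorem 4(b) applies, for instance, to $K=3$, $N=10$, $\ell=9$ and $R_1=M=5R_9$.

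## VI. Conclusions

Coding within a subfile lets the placement be matched to the number of users that may not want it, rather than to all $K$ users. For $N=K$, equal gains, distinct demands and one sublibrary, this gives the exact memory-power function under subfile-wise linear placement. For equal gains and one sublibrary, it gives the exact threshold for the single-user power among all codes. It also lowers the peak power for the libraries of Theorem 4.

Theorem 1 does not cover several sublibraries, unequal gains, or placements that are nonlinear or mix subfiles. We leave the full trade-off in those cases open.

## Appendix A: Proof of Theorem 1

The following conventions are used in all appendices. Put $C=\frac12\log(1+h_1^2P)$. With equal gains, all channel outputs have the same conditional law up to sign, so we may give every user the same output $Y$. For each admissible demand, the channel capacity and Fano's inequality give

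$$I(\mathbf W;Y)\le nC,\qquad H(W_{d_k}\mid Y,Z_k)=o(n).\tag{7}$$

**Step 1: Sorting subspaces.** For a list $\mathbf U$ of subspaces of a space $V$, define subspaces $Q_a(\mathbf U)$, $a\in\mathbb Z$, as follows. For the empty list, $Q_a=V$ if $a\le0$, and $Q_a=0$ if $a\ge1$. When $U$ is appended,

$$Q_a(\mathbf U,U)=Q_a(\mathbf U)+\big(Q_{a-1}(\mathbf U)\cap U\big).$$

By induction, $Q_a\subseteq Q_{a-1}$. Appending $V$ replaces $Q_a$ by $Q_{a-1}$, and this shift commutes with the recursion. Hence, if $w$ entries of a list equal $V$, its $Q_a$ is the $Q_{a-w}$ of the list without those entries.

Let $f$ be supermodular, that is, $f(A+B)+f(A\cap B)\ge f(A)+f(B)$. Apply this to $Q_a(\mathbf U)$ and $Q_{a-1}(\mathbf U)\cap U$, and sum over $a\in[r]$. The result is

$$\sum_{a=1}^r\big[f(Q_a(\mathbf U,U))-f(Q_a(\mathbf U))\big]\ge f(U)-f(U\cap Q_r(\mathbf U)).\tag{8}$$

Equality holds for $f=\dim$. Put $B_a(\mathbf U)=\sum_{j=1}^a\dim Q_j(\mathbf U)$. For $a\ge1$, the equality case gives

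$$\operatorname{codim}\big(U+Q_a(\mathbf U)\big)=\dim V+B_{a-1}(\mathbf U)-B_a(\mathbf U,U).\tag{9}$$

It also shows that $B_a(\mathbf U)$ is at most the sum of the dimensions of the entries of $\mathbf U$. Clearly $B_a(\mathbf U)\le a\dim V$ as well.

**Step 2: A bound for each $r\ge1$.** Let $V_{\mathcal S}$ be the space of linear functions of $\overline W_{\mathcal S}$, and let $V=\bigoplus_{\mathcal S}V_{\mathcal S}$. Identify each subspace of $V$ with the random vector of its values. Then

$$Z_k=\bigoplus_{\mathcal S}Z_{k,\mathcal S},\qquad W_i=\bigoplus_{\mathcal S\ni i}V_{\mathcal S}.$$

Fix distinct demands. The function $f(U)=I(U;Y)=H(U)-H(U\mid Y)$ is supermodular, because $H(U)$ is proportional to $\dim U$ and $H(U\mid Y)$ is submodular.

Put $U_k=Z_k+W_{d_k}$ and $Q=Q_r(U_1,\dots,U_{k-1})$. Since $Z_k\subseteq U_k$, (7) gives

$$f(U_k)-f(U_k\cap Q)\ge I(U_k;Y\mid Z_k,\,U_k\cap Q)\ge H(W_{d_k}\mid Z_k+Q)-o(n).$$

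Sum (8) over $k$, and use $0\le f\le nC$. This yields

$$r\,nC\ge\sum_{k=1}^KH\big(W_{d_k}\,\big|\,Z_k+Q_r(U_1,\dots,U_{k-1})\big)-o(n).\tag{10}$$

The same holds for any ordering of the users.

**Step 3: Averaging.** All subspaces in (10) split over the subfiles. The component of $U_j$ in $V_{\mathcal S}$ is $V_{\mathcal S}$ if $d_j\in\mathcal S$, and $Z_{j,\mathcal S}$ otherwise.

Consider a user $k$ with $d_k\in\mathcal S$. Suppose it is preceded by $w$ users that want $\overline W_{\mathcal S}$ and by $i-1$ users that do not. By the shift property, $\mathcal S$ contributes to the $k$-th term in proportion to

$$\operatorname{codim}\big(Z_{k,\mathcal S}+Q_{r-w}(\mathbf Z)\big).$$

Here $\mathbf Z$ lists the components $Z_{j,\mathcal S}$ of those $i-1$ users. This codimension is zero if $r\le w$, and is given by (9) otherwise.

Let $\beta(i,a)$ be the average of $B_a(Z_{k_1,\mathcal S},\dots,Z_{k_i,\mathcal S})/\dim V_{\mathcal S}$, over all $\mathcal S$ and all ordered tuples of $i$ distinct users. With $\mu=M/F_\ell$,

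$$\beta(0,a)=\beta(i,0)=0,\qquad\beta(i,a)\le\min\{a,i\mu\}.$$

Put $\Delta(i,a)=1+\beta(i-1,a-1)-\beta(i,a)$.

Average (10) over a uniform ordering of the users and an independent uniform assignment of the $K$ files to the $K$ positions. The positions that want a given subfile form a uniform $\ell$-subset $\{j_0<\dots<j_{\ell-1}\}$ of $[K]$. Put $i_w=j_w-w\in[m]$. Dropping $o(1)$ terms, we obtain

$$\frac{rC}{F_\ell}\ge\mathbb E\sum_{w=0}^{\min\{\ell,r\}-1}\Delta(i_w,r-w).\tag{11}$$

**Step 4: Telescoping.** Fix $t\in[m]$, put $g=\ell+t-1$, and sum (11) over $r\in[g]$:

$$\binom{g+1}2\frac C{F_\ell}\ge\sum_{i=1}^m\sum_{a\ge1}c(i,a)\,\Delta(i,a),\qquad c(i,a)=\sum_{w\le g-a}\mathbb P\{i_w=i\}.\tag{12}$$

Here $w$ ranges within $[0:\ell-1]$. We have

$$\binom K\ell\,\mathbb P\{i_w=i\}=\binom{i+w-1}{i-1}\binom{K-i-w}{m-i}.$$

This is the number of $m$-subsets $\{x_1<\dots<x_m\}$ of $[K]$ with $x_i-i=w$. So $\binom K\ell c(i,a)$ counts the $m$-subsets with $x_i-i\le g-a$.

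The quantity $x_i-i$ is nondecreasing in $i$ and lies in $[0:\ell-1]$. It follows that $c(i,a)\ge c(i+1,a+1)$, and that $c(i,a)=\ell/m$ for $a\le t$.

The coefficient of $\beta(i,a)$ in (12) is $c(i+1,a+1)-c(i,a)$, where $c(m+1,\cdot)=0$. It is never positive, and it vanishes if $i<m$ and $a<t$. We may therefore substitute

$$\beta(m,a)\to a\quad(a<t),\qquad\qquad\beta(i,a)\to i\mu\quad(a\ge t).$$

This bounds the right side of (12) from below by an affine function $\Lambda(\mu)$ that does not depend on the code.

To identify $\Lambda$, let $\tau\in\{t-1,t\}$, and let $\mathcal T$ be an independent uniform $\tau$-subset of $[m]$. The test values

$$\beta(i,a)=\mathbb E\min\{a,|\mathcal T\cap[i]|\}$$

satisfy both substitutions with equality at $\mu=\tau/m$. For these values,

$$\Delta(i,a)=\mathbb P\{i\notin\mathcal T,\ |\mathcal T\cap[i-1]|<a\}.$$

Put $\xi_w=w+|\mathcal T\cap[i_w-1]|$, which is at most $g$. Summing the right side of (11) over $r\in[g]$ gives

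$$\Lambda(\tau/m)=\mathbb E\sum_{w=0}^{\ell-1}\mathbf 1\{i_w\notin\mathcal T\}\,(g-\xi_w).$$

Reversing the orders of $[K]$ and $[m]$ preserves the joint distribution. It sends a term with $i_w\notin\mathcal T$ to another such term, with $\xi_w$ replaced by $\ell-1+\tau-\xi_w$. Hence

$$\Lambda(\tau/m)=\ell\Big(1-\frac\tau m\Big)\Big(g-\frac{\ell+\tau-1}2\Big)=\binom{g+1}2\,\frac{\ell\,(1-\tau/m)}{\ell+\tau}.$$

The last equality uses $\ell+\tau\in\{g,g+1\}$. Since $\ell F_\ell=KR$, we conclude that $C$ lies on or above the line through the points $t-1$ and $t$ of (4). This holds for every $t\in[m]$, which proves the theorem. ∎

## Appendix B: Proof of Theorem 2

Fix a user $k$ and an ordering of the subfiles. Let

$$\delta_{\mathcal S}=I(Z_k;\overline W_{\mathcal S}\mid\text{earlier subfiles}).$$

Then $\sum_{\mathcal S}\delta_{\mathcal S}\le nM$. By independence of the subfiles, $I(Z_k;W_i)\le\sum_{\mathcal S\ni i}\delta_{\mathcal S}$. Therefore

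$$\sum_{i=1}^NI(Z_k;W_i)\le\sum_{i=1}^N\sum_{\mathcal S\ni i}\delta_{\mathcal S}\le\ell nM=N\,nR\mu.\tag{13}$$

User 1 may request any file, so $nC\ge H(W_i\mid Z_1)-o(n)$ for all $i$. Together with (13), this proves (5).

Now let the gains be equal, and suppose that equality holds in (5). By a diagonal argument, there is a sequence of codes satisfying (7) with $C=R(1-\mu)+o(1)$. Then $I(Z_k;W_i)\ge nR\mu-o(n)$ for all $k$ and $i$. So (13) is tight term by term, up to $o(n)$, for every ordering. We draw two consequences. Write $\overline W_{-\mathcal S}$ for the collection of all subfiles other than $\overline W_{\mathcal S}$.

First, exchange two adjacent subfiles $\mathcal S,\mathcal S'$ in the ordering. This preserves $\delta_{\mathcal S}+\delta_{\mathcal S'}$ and all other increments. Tightness for some $i\in\mathcal S\setminus\mathcal S'$ shows that $\delta_{\mathcal S}$ changes by $o(n)$. So each increment is independent of the ordering, up to $o(n)$. Placing each subfile last in turn gives

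$$\sum_{\mathcal S}I(Z_k;\overline W_{\mathcal S}\mid\overline W_{-\mathcal S})\le nM+o(n).\tag{14}$$

Second, by (7),

$$I(\mathbf W;Y\mid W_{d_k},Z_k)\le nC-H(W_{d_k}\mid Z_k)+o(n)=o(n).$$

In particular,

$$I(\overline W_{\mathcal S};Y\mid\overline W_{-\mathcal S},Z_k)=o(n)\qquad\text{if }d_k\notin\mathcal S.\tag{15}$$

Fix $\mathcal S$ and put $m=m_\ell$. For each $j\in[m]$, there is a demand in $\mathcal D_s$ under which user $j$ is the only one of the users $1,\dots,m$ that wants $\overline W_{\mathcal S}$. To see this, give the other $m-1$ of these users files outside $\mathcal S$, and give the remaining $K-m+1$ users files in $\mathcal S$. The number of distinct files can be made equal to

$$\min\{m-1,N-\ell\}+\min\{K-m+1,\ell\},$$

which is at least $s$ by (1).

Let $Y^{(j)}$ be the output for this demand, and take these outputs conditionally independent given $\mathbf W$. Since $Z_j$ is a function of $\mathbf W$,

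$$\begin{aligned}nR_\ell&\ge\sum_{j=1}^mI\big(\overline W_{\mathcal S};Y^{(j)}\,\big|\,Y^{(1)},\dots,Y^{(j-1)},\overline W_{-\mathcal S},Z_j\big)\\&\ge\sum_{j=1}^mH(\overline W_{\mathcal S}\mid\overline W_{-\mathcal S},Z_j)-o(n).\end{aligned}$$

In the second step, user $j$ decodes $\overline W_{\mathcal S}$ from $Y^{(j)}$. The earlier outputs reveal only $o(n)$ bits about it, by (15) and conditional independence.

Summing over $\mathcal S$ and using (14) gives $F_\ell\ge m(F_\ell-M)$. Thus $\mu\ge1-1/m$. ∎

## Appendix C: Comparison with Uncoded Placement

*Proof of Proposition 2.* Let the first $\min\{N,K\}$ users request distinct files. By (7) and the chain rule,

$$nC\ge\sum_{k\le\min\{N,K\}}H(W_{d_k}\mid Z_1,\dots,Z_k,W_{d_1},\dots,W_{d_{k-1}})-o(n).$$

Average over all orderings of the users and the files. A bit of $L_\ell$ that is stored by $\tau$ users is counted in the $k$-th term with probability

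$$\psi_{K,k}(\tau/K)\binom{N-k}{\ell-1}\Big/\binom N\ell.$$

Let $\mu_\ell$ be the mean of $\tau/K$ over $L_\ell$. Then $\boldsymbol\mu$ is a cache allocation, and Jensen's inequality gives the bound. ∎

**Lemma 3.** *If $m\le K$, then $\psi_{m,k}\le\psi_{K,k}$. If $m\ge2$ and $1<K\mu<K-1$, then $\psi_{m,2}(\mu)<\psi_{K,2}(\mu)$ provided that $m\le K-2$, or that $m=K-1$ and $K\mu$ is not an integer.*

*Proof.* We may assume $k\le m$. Let $\mathcal T\subseteq[K]$ be uniform given its size, where the size is $\lfloor K\mu\rfloor$ or $\lceil K\mu\rceil$ and has mean $K\mu$. With $\tau=|\mathcal T\cap[m]|$,

$$\psi_{K,k}(\mu)=\mathbb E\,\psi_{m,k}(\tau/m)\ge\psi_{m,k}(\mu).$$

The sequence $\binom{m-\tau}2$ is strictly convex on $[0:m]$. So the inequality is strict for $k=2$ whenever $\tau$ takes at least three values.

If $2\le m\le K-2$, this happens because $|\mathcal T|\in[2:K-2]$ with positive probability. If $m=K-1$ and $K\mu$ is not an integer, then $\tau$ takes the values $\lfloor K\mu\rfloor-1$, $\lfloor K\mu\rfloor$ and $\lfloor K\mu\rfloor+1$. ∎

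For $\ell\le N-1$, we have $m_\ell\ge2$ and $\binom{N-2}{\ell-1}>0$. Corollary 2 therefore follows from Lemma 3, Proposition 2 and Theorem 3.

## Appendix D: Proof of Theorem 4

**(a)** Write $\rho^{\rm u}=\rho^{\rm u}(M)$. Place a fraction $\epsilon$ of every subfile as in Theorem 3 with parameter $s$, and the rest with parameter 1. Use the allocation $\boldsymbol\mu$ in both parts.

The assumed sublibrary has $2\le m_\ell\le K-2$. Lemma 3 therefore gives $\sum_k\rho_k^{(s)}(\boldsymbol\mu)<\rho^{\rm u}$. So every demand in $\mathcal D_s$ is served at a rate below $\rho^{\rm u}$.

Suppose instead that $c<s$ distinct files are requested. As the gains are equal, we may relabel the users so that the first $c$ of them request these files. In the part placed with parameter 1, the vectors $\phi(\mathbf a_1),\dots,\phi(\mathbf a_{\min\{c,v\}})$ form a basis of the image of $\phi$. By Lemma 2, only the first $c$ messages are needed for that part. Send the other part of the library in full. The total rate is at most

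$$(1-\epsilon)\big(\rho^{\rm u}-\rho^{(1)}_s(\boldsymbol\mu)\big)+\epsilon\sum_jF_j,$$

which is below $\rho^{\rm u}$ for small $\epsilon>0$. Proposition 2 completes the proof.

**(b)** *Achievability.* Leave $L_1$ uncached, and place $L_\ell$ with parameter $s=K$, so that $m_\ell=N-\ell+1$. Suppose that $c$ distinct files are requested. Keep one user for each of them. Give the other $K-c$ users fictitious requests, so that all $K$ requests are distinct.

Since $\mu\ge1-1/m_\ell$, a rate of $\delta$ delivers $L_\ell$ for this demand vector. Send each of the other $K-c$ users the symbols of $L_\ell$ that it actually lacks, at rate $\delta$ each. Send the $c$ requested subfiles of $L_1$ directly. The total rate is

$$\delta+(K-c)\delta+cR_1\le\delta+KR_1 .$$

*Converse for all codes.* Relabel the users so that user 1 minimizes $I(Z_k;L_\ell)$, and call this minimum $n\gamma$. Then $\gamma\le M$, and $H(Z_1,\dots,Z_K\mid L_\ell)\le nK(M-\gamma)$. Let $W_i^{(\ell)}$ be the part of $W_i$ in $L_\ell$. For distinct demands, (7) gives

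$$\begin{aligned}nC&\ge I(L_\ell;Y\mid Z_1)+I(L_1;Y\mid L_\ell,Z_1,\dots,Z_K)\\&\ge H(W_{d_1}^{(\ell)}\mid Z_1)+H(\overline W_{\{d_1\}},\dots,\overline W_{\{d_K\}}\mid L_\ell,Z_1,\dots,Z_K)-o(n).\end{aligned}$$

Average over the distinct demands. Each subfile of $L_\ell$ appears in the first term with probability $\ell/N$. Each subfile of $L_1$ appears in the second with probability $K/N$. Shearer's inequality then gives, up to $o(1)$,

$$\begin{aligned}C&\ge\frac\ell N(F_\ell-\gamma)+\frac KN\big(NR_1-K(M-\gamma)\big)\\&=\delta+KR_1+\frac{\ell-K^2}N(M-\gamma)\;\ge\;\delta+KR_1 .\end{aligned}$$

*Uncoded placement.* Let $\boldsymbol\mu'$ be any cache allocation, and put $x=M-\mu'_\ell F_\ell\ge0$. Then $\mu_1'NR_1\le x$ and $\mu'_\ell\le\mu$. The union bound gives $\psi_{K,k}(y)\ge1-ky$. Hence, in $\sum_k\rho_k^{(1)}(\boldsymbol\mu')$:

- $L_1$ contributes at least $KR_1-K^2x/N$;
- the term $k=1$ of $L_\ell$ equals $\delta+\ell x/N$;
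- the term $k=2$ of $L_\ell$ is at least $\binom{N-2}{\ell-1}R_\ell\,\psi_{K,2}(\mu)$, which is positive since $\mu<1-1/K$.

As $\ell\ge K^2$, it follows that $\rho^{\rm u}(M)>KR_1+\delta$. Proposition 2 completes the proof. ∎

## References

[1] Q. Yang, P. Hassanzadeh, D. Gündüz, and E. Erkip, "Centralized caching and delivery of correlated contents over a Gaussian broadcast channel," arXiv:1804.10152, 2018.

[2] Q. Yang, P. Hassanzadeh, D. Gündüz, and E. Erkip, "Centralized caching and delivery of correlated contents over Gaussian broadcast channels," arXiv:1906.09970, 2019.

[3] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, 2014.

[4] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "The exact rate-memory tradeoff for caching with uncoded prefetching," *IEEE Trans. Inf. Theory*, vol. 64, no. 2, 2018.

[5] Q. Yang and D. Gündüz, "Centralized coded caching of correlated contents," arXiv:1711.03798, 2017.

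[6] P. Hassanzadeh, A. M. Tulino, J. Llorca, and E. Erkip, "Rate-memory trade-off for caching and delivery of correlated sources," arXiv:1806.07333, 2018.

[7] K. Wan, D. Tuninetti, M. Ji, and G. Caire, "On coded caching with correlated files," arXiv:1901.05732, 2019.

[8] M. Mohammadi Amiri and D. Gündüz, "Caching and coded delivery over Gaussian broadcast channels for energy efficiency," arXiv:1712.03433, 2017.

[9] Y. Ma and D. Tuninetti, "On coded caching systems with offline users," in *Proc. IEEE ISIT*, 2022.

[10] D. Tuninetti, "Hotplug coded caching: Embedding the YMA and interference elimination schemes via Reed–Muller codes," arXiv:2611.05772, 2026.

[11] M. Elyasi and S. Mohajer, "Determinant coding: A novel framework for exact-repair regenerating codes," *IEEE Trans. Inf. Theory*, vol. 62, no. 12, 2016.

[12] I. Duursma, X. Li, and H.-P. Wang, "Multilinear algebra for distributed storage," *SIAM J. Appl. Algebra Geom.*, vol. 5, 2021.

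[13] C. Tian, "Symmetry, outer bounds, and code constructions: A computer-aided investigation on the fundamental limits of caching," *Entropy*, vol. 20, no. 8, 2018.

[14] S. Shao, J. Gómez-Vilardebó, K. Zhang, and C. Tian, "On the fundamental limits of coded caching systems with restricted demand types," arXiv:2006.16557, 2020.

[15] M. Cheng, Y. Wu, X. Li, and D. Wu, "Asymptotically optimal coded distributed computing via combinatorial designs," arXiv:2302.05826, 2023.

[16] P. Bergmans, "Random coding theorem for broadcast channels with degraded components," *IEEE Trans. Inf. Theory*, vol. 19, no. 2, 1973.

[17] K. C. Chung and T. H. Yao, "On lattices admitting unique Lagrange interpolations," *SIAM J. Numer. Anal.*, vol. 14, no. 4, 1977.
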